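# From Fine to Coarse: How Finite-State Recurrences In-Context Learn Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent model must keep everything it learns from its input in a state of fixed size. For learning a single coin bias, the cost of this constraint has been known since Leighton and Rivest (1986): long-run risk $\varepsilon$ requires order $1/\varepsilon$ states. For multinomial and Markov sources with $d$ parameters, the existing arguments leave a quadratic gap, between $\varepsilon^{-d/2}$ and $\varepsilon^{-d}$. We show that for every $d\ge3$ the optimal number of states is $\Theta(\varepsilon^{-d/2}\log(1/\varepsilon))$, for deterministic and randomized machines alike. For $d=2$ we determine it within one logarithmic factor. Our construction counts transitions, as does the mechanism that Bondaschi et al. (2025) identified in Mamba, and learns the least significant digits of the parameters first. Our lower bound rests on a new local perturbation inequality for Markov chains. Finally, we close the gap left by Meron and Feder (2004b) for randomized prediction of arbitrary binary sequences under logarithmic loss.

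## 1 Introduction

State space models have renewed interest in what a recurrence of fixed size can learn in context. Bondaschi et al. (2025) gave a concrete answer for first-order Markov chains: one Mamba layer can compute Laplacian smoothing. A short convolution attaches to each token its context, an additive recurrence counts the resulting transitions, and a selective readout retrieves the relevant counts. They also observed that the state of any accurate recurrent model must encode the whole transition kernel, because the model cannot know which context will come next.

Exact counts grow without bound, whereas a model of finite precision has finitely many states. Inference under this constraint goes back to Cover (1969) and Hellman and Cover (1970). Estimating a coin bias with long-run mean squared error $\varepsilon$ takes $\Theta(1/\varepsilon)$ states (Samaniego, 1973; Leighton and Rivest, 1986; Berg et al., 2021), although $\varepsilon^{-1/2}$ states would suffice to store the answer. Thus learning one parameter takes twice as many bits as storing it.

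With $d$ parameters, running $d$ such machines side by side uses $\varepsilon^{-d}$ states, while storing the answer needs $\varepsilon^{-d/2}$. To our knowledge, even the correct exponent has remained open for every $d\ge2$. This leads to the question:

> **How many states does it take to learn a source with several parameters?**

The one-parameter case turns out to be the exception. For $d\ge2$, learning costs only $\Theta(\log\log(1/\varepsilon))$ more bits than storing (Table 1).

| Parameters | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| $d=1$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $O(\varepsilon^{-1})$ |
| $d=2$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\Omega(\varepsilon^{-1}\log\frac1\varepsilon)$ and $O(\varepsilon^{-1}\log^2\frac1\varepsilon)$ |
| $d\ge3$ | $\varepsilon^{-d/2}$ | $\varepsilon^{-d}$ | $\Theta(\varepsilon^{-d/2}\log\frac1\varepsilon)$ |

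*Table 1: States needed for long-run risk $\varepsilon$. The earlier bounds are those implied for squared error by packing and by the one-parameter results. Ours hold for both squared error and KL divergence.*

Our contributions are the following:

- We construct a deterministic predictor that learns Markov chains of any given order and alphabet with the number of states in Table 1. Its risk bound does not depend on the mixing time (Sec. 4.2).
- We prove a lower bound for all randomized predictors that exceeds the packing bound by a logarithmic factor. It matches the construction for $d\ge3$ (Sec. 4.3).
- For arbitrary binary sequences, we improve the regret per token of randomized $K$-state predictors from $O(\log K/K)$ to the optimal order $1/K$ (Sec. 5).

### 1.1 Related Work

Samaniego (1973) introduced a randomized $K$-state estimator of a coin bias. Leighton and Rivest (1986) showed that its mean squared error, of order $1/K$, is optimal. Berg et al. (2021) attained the same rate deterministically, using a chain of threshold tests. These are the closest results to ours; see Berg et al. (2024) for a survey. Meron and Feder (2004a,b) and Dar and Feder (2011) study finite-state prediction of individual sequences.

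Markov chains are now a standard model for in-context learning (Edelman et al., 2024). For binary chains of order $k$, Bondaschi et al. (2025, Thm. 2) show that tracking Laplacian smoothing to pointwise accuracy $\eta$ takes roughly $2^k\log(1/\eta)$ bits. This is a packing bound. They do not study the best risk attainable with a given number of states.

Several of our tools are classical. Testing with a bounded counter and creating rare events from long runs appear in the work of Cover and Hellman. Extracting fair bits is due to von Neumann (1951). Storing a residue and decoding it with side information is the binning idea of Wyner and Ziv (1976), and assembling a number from residues at successive scales recalls the phase estimation of Kitaev (1995). What is new is the use of *future samples* as the side information, so that stored digits and working memory are never large at the same time. Our Lemma 4 is a local version of entrywise perturbation bounds such as O'Cinneide's (1993).

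## 2 Problem setup

We write $x_s^t=(x_s,\dots,x_t)$, and $D_{\rm KL}$ denotes KL divergence. Logarithms are natural unless a base is shown. Constants, including those in $O(\cdot)$, depend only on the alphabet size $S$ and the order $k$.

### 2.1 Input data: Markov chains

Let $\mathcal X=\{1,\dots,S\}$ with $S\ge2$, and let $k\ge0$. The first $k$ tokens are independent and uniform. Afterwards $x_{t+1}\sim P(\cdot\mid c_t)$, where $c_t=x_{t-k+1}^t$ is the current context. The case $k=0$ is an i.i.d. source.

Let $\mathcal P$ be the set of all kernels $P$ with positive entries, which may be arbitrarily small. The number of free parameters is
$$d=S^k(S-1).$$

### 2.2 Finite-state predictors

A $K$-state predictor $A$ consists of a set of at most $K$ states, an initial state $H_0$, an update rule $g$, and a readout $q$:
$$H_t\sim g(\cdot\mid H_{t-1},x_t),\qquad \text{prediction for }x_{t+1}:\ q(H_t).$$
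Here $q(s)$ is a distribution on $\mathcal X$ with full support. Neither $g$ nor $q$ depends on $t$. The predictor is *deterministic* if every $g(\cdot\mid s,x)$ is a point mass. A time-invariant recurrent model with $B$ bits of state, including its convolution buffer, is a predictor with $K=2^B$.

### 2.3 Learning task: next-token prediction

The risk is the long-run excess cross-entropy,
$$R(A,P)=\lim_{T\to\infty}\frac1T\sum_{t=k}^{T}\mathbb E\,D_{\rm KL}\big(P(\cdot\mid c_t)\,\|\,q(H_t)\big).$$
The limit exists because $(H_t,c_t)$ is a finite Markov chain. Let $K_{\rm det}(\varepsilon)$ and $K_{\rm rand}(\varepsilon)$ be the least numbers of states with which a deterministic and a randomized predictor, respectively, can achieve $\sup_{P\in\mathcal P}R(A,P)\le\varepsilon$.

## 3 Does a predictor need all its counts at once?

This section is informal. Risk $1/m^2$ calls for locating each parameter to within about $1/m$. Locating one parameter takes about $m^2$ states, and storing the result takes about $m$. Two observations reduce the total from $m^{2d}$.

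**1) Selection can happen when writing.** In the construction of Bondaschi et al., all transitions are counted and selection happens at the readout. If we instead select which transitions to count, one counter can serve every parameter in turn. This costs $m^{d+1}$ states, since $d-1$ finished estimates are stored while the last one is computed.

**2) Coarse digits are cheap to learn again.** The source keeps supplying samples, so the leading digits of a parameter can be recovered at any time with a small counter. Only the trailing digits need a large one. We therefore compute a precise estimate, keep its last few digits, and discard the rest. The leading digits are filled in later. As the stored residues grow, the counter shrinks.

## 4 How a finite-state predictor learns a Markov chain

### 4.1 The controller: a simplified model

For a context $c$ and a token $x<S$, define
$$\theta_{c,x}=\frac{P(x\mid c)}{\sum_{y\ge x}P(y\mid c)}\in(0,1).$$
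These $d$ numbers parametrize $\mathcal P$. We relabel them $\theta_1,\dots,\theta_d$.

A *controller* is a deterministic finite-state machine that works in rounds. In each round it reads one fresh bit of a type determined by its state: either a $\mathrm{Bernoulli}(\theta_a)$ bit for some $a$, or a fair coin. Each of its states carries a kernel $Q\in\mathcal P$. Lemma 1 in App. A turns a controller into a deterministic predictor with a constant factor more states.

### 4.2 Main theorem: learning costs little more than storing

**Theorem 1.** *Let $m=2^J$ for an integer $J\ge1$. There is a deterministic predictor $A$ with $R(A,P)\le C/m^2$ for all $P\in\mathcal P$, whose number of states is*
$$O(m^2)\ \text{ if } d=1,\qquad O(m^2\log^2m)\ \text{ if } d=2,\qquad O(m^d\log m)\ \text{ if } d\ge3.$$

#### 4.2.1 Key mechanism and proof sketch

**Main idea.** Write $\theta_a=\sin^2(\pi\phi_a/2)$ with $\phi_a\in(0,1)$. We seek an integer near $m\phi_a$ for each $a$, in stages $j=0,\dots,J$. Stage $j$ locates $m\phi_a$ to within $2^{j+1}$. This is accurate enough to decode the residue stored at the previous stage, and so to extend it by one bit.

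**Construction.** A mistake at stage $j$ causes an error of order $2^j$, so we make its probability of order $2^{-5j}$. Stage $j$ then needs, up to constants,
$$\underbrace{2^{jd}}_{\text{stored residues}}\times\underbrace{(j+1)\,(m/2^j)^2}_{\text{working memory}}$$
states. The sum over $j$ is dominated by the first stage when $d=1$ and by the last when $d\ge3$. When $d=2$, all scales contribute. After the last stage, the controller holds its estimate for much longer than the search took, and then starts over. The full proof is in App. B.

### 4.3 Lower bound: the logarithmic overhead is necessary

**Theorem 2.** *There is a constant $c_*>0$ such that every randomized $K$-state predictor $A$, with $K\ge2$, satisfies*
$$\sup_{P\in\mathcal P}R(A,P)\ \ge\ c_*\left(\frac{\log K}{K}\right)^{2/d}.$$
*The same bound holds for the average risk when the rows of $P$ are independent $\mathrm{Dir}(\beta\cdot\mathbf 1)$ vectors, with $c_*$ depending also on $\beta>0$.*

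The proof is in App. C. Together, the two theorems give the optimal memory.

**Corollary.** *As $\varepsilon\to0$, if $d\ge3$ then both $K_{\rm det}(\varepsilon)$ and $K_{\rm rand}(\varepsilon)$ are $\Theta(\varepsilon^{-d/2}\log(1/\varepsilon))$. Equivalently, the optimal number of bits is*
$$\frac d2\log_2\frac1\varepsilon+\log_2\log\frac1\varepsilon+O(1).$$
*If $d=2$, both are $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$ and $O(\varepsilon^{-1}\log^2(1/\varepsilon))$.*

The condition $d\ge3$ covers every pair $(S,k)$ except $(2,0)$, $(2,1)$ and $(3,0)$.

**Intuition.** A predictor with risk $1/m^2$ can make a gross error only with probability $O(1/m^2)$. However, changing the source alters the weight of a route through $r$ distinct states by a factor of only $e^{O(r)}$, however long the machine lingers on it. The routes to different answers must therefore separate about $\log m$ states before they end.

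**Estimation.** Both theorems also hold if each state outputs a kernel $Q$ and the loss is $\|P-Q\|_\infty^2$. The proof of Theorem 1 bounds the largest KL divergence over all contexts, so Pinsker's inequality applies. The proof of Theorem 2 passes through the squared error. Taking $k=0$ gives the multinomial version of the Leighton–Rivest theorem.

## 5 Beyond Markov

We now drop the stochastic assumption. For arbitrary binary sequences under logarithmic loss, Meron and Feder (2004b) showed that the best long-run regret per token of a randomized $K$-state predictor, against constant predictors, is $\Omega(1/K)$ and $O(\log K/K)$. Laplacian smoothing on a bounded count table attains the lower order.

The state is a pair of nonnegative counts $(n_1,n_2)$ with sum $K-1$, and the prediction is $q(x)=(n_x+1)/(K+1)$. On reading a token, the predictor adds it to the table and then deletes one of the $K$ recorded tokens uniformly at random. This is a variant of Samaniego's machine.

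**Theorem 3.** *Let $q_t$ be this predictor's forecast for $x_t$. For every binary sequence of length $T\ge2$,*
$$\mathbb E\sum_{t=1}^T\log\frac1{q_t(x_t)}-\min_p\sum_{t=1}^T\log\frac1{p(x_t)}\ \le\ T\log\Big(1+\frac1K\Big)+K\log(2T)+2.$$
*Hence the optimal long-run regret per token is $\Theta(1/K)$.*

The proof is in App. D.

## 6 Conclusion

We determined, up to an additive constant number of bits, the memory needed to learn a multinomial or Markov source with at least three parameters. The optimal machine counts one kind of transition at a time and learns digits from fine to coarse.

For $d=2$, our bounds on the number of states differ by a factor $\log(1/\varepsilon)$, and we leave this gap open. Our upper bound concerns long-run risk on positive kernels, and the time needed to approach that risk depends on the kernel. The construction is a general finite-state recurrence, and we do not claim that a Mamba layer realizes it.

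## A Preliminaries: from controllers to predictors

Define $L(Q)=\max_c D_{\rm KL}(P(\cdot\mid c)\,\|\,Q(\cdot\mid c))$.

**Lemma 1.** *Suppose a controller with $K$ states runs in cycles, each starting from its initial state. There is a deterministic predictor $A$ with $O(K)$ states such that the following holds for every $P\in\mathcal P$. If a cycle lasts $\nu$ rounds, with $\mathbb E\nu<\infty$, and $Q_i$ is the kernel carried at the start of its $i$-th round, then*
$$R(A,P)\le\frac{\mathbb E\sum_{i\le\nu}L(Q_i)}{\mathbb E\nu}.$$

*Proof.* The predictor keeps a window of the last $k$ tokens. To *draw* parameter $(c,x)$, it waits until a token $y\ge x$ arrives immediately after context $c$, and returns $\mathbf 1\{y=x\}$. By the strong Markov property, this bit is $\mathrm{Bernoulli}(\theta_{c,x})$ given everything before the draw. To obtain a fair coin, it draws the first parameter in pairs until the two bits differ, and returns the first bit of that pair.

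Fix a reference context $c^\circ$. A round starts in context $c^\circ$, draws each parameter once, obtains one fair coin, and then waits until the context is $c^\circ$ again. At the end of the round the controller receives the bit it requires. During the round, the prediction is $Q(\cdot\mid c_t)$ for the controller's current kernel $Q$. Before the first round the prediction is uniform, which does not affect the risk. All this bookkeeping takes $O(1)$ states per controller state.

The rounds are i.i.d. Since $P$ is positive, their lengths $\ell_i$ have a finite mean $\bar\ell$. The cycles are also i.i.d., so the renewal–reward theorem gives
$$R(A,P)\le\frac{\mathbb E\sum_{i\le\nu}\ell_iL(Q_i)}{\mathbb E\sum_{i\le\nu}\ell_i}.$$
Both $Q_i$ and the event $\{i\le\nu\}$ are determined by earlier rounds, and so are independent of $\ell_i$. Hence $\bar\ell$ factors out of the numerator and the denominator. ∎

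## B Proof of Theorem 1

### B.1 Locating one parameter

**Lemma 2.** *For integers $n,\lambda\ge1$ there is a controller subroutine with $O(\lambda n^2)$ states and the following property. Given fair coins and $\mathrm{Bernoulli}(\theta)$ bits, where $\theta=\sin^2(\pi\phi/2)$ and $0<\phi<1$, it halts after $O(\lambda^2n^6)$ rounds in expectation and outputs $Y\in\{1,\dots,n\}$ with*
$$\mathbb P(|Y-n\phi|\ge2)\le8\cdot2^{-\lambda}.$$

*Proof.* Let $\tau(\phi)=\log_2\frac{\theta}{1-\theta}=2\log_2\tan(\pi\phi/2)$. Its derivative is $2\pi/(\log2\cdot\sin\pi\phi)\ge1$. For $1\le i<n$ put $\tau_i=\tau(i/n)$. Since $u\le\tan(\pi u/2)\le1$ for $0<u\le1/2$, symmetry gives
$$|\tau_i|\le2\log_2\frac{n}{\min(i,n-i)}.\tag{1}$$

**The tests.** Test $i$ runs a counter $z$ from $0$ until it reaches $\pm b$, where $b=\lambda n$. Let $e_z=\lfloor z\tau_i\rfloor-\lfloor(z-1)\tau_i\rfloor$, so that $|e_z|\le|\tau_i|+1$. In one *attempt*, the counter reads a $\mathrm{Bernoulli}(\theta)$ bit:

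- On a one, it moves up with probability $2^{-\max(e_z,0)}$.
- On a zero, it moves down with probability $2^{-\max(-e_z,0)}$.

Otherwise it stays. Each probability is realized by requiring a run of heads, so a position needs at most $|\tau_i|+2$ states.

Run the tests in the order $i=1,\dots,n-1$. Output the first $i$ whose test ends at $-b$, or $n$ if there is none. By (1), $\sum_i|\tau_i|=O(n)$, so there are $O(\lambda n^2)$ states in total.

**Accuracy.** At position $z$, the ratio of the down probability to the up probability is $2^{e_z-\tau(\phi)}$. The moves therefore form the random walk on a path whose edge $\{z,z+1\}$ has resistance
$$w_z=2^{\lfloor z\tau_i\rfloor-z\tau(\phi)}\in\big[2^{-z\Delta-1},\,2^{-z\Delta}\big],\qquad\Delta=\tau(\phi)-\tau_i.$$
If $\Delta>0$, the probability of ending at $-b$ is
$$\frac{\sum_{z=0}^{b-1}w_z}{\sum_{z=-b}^{b-1}w_z}\le\max_{0\le z<b}\frac{w_z}{w_{z-b}}\le2\cdot2^{-b\Delta}.$$
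The case $\Delta<0$ is symmetric. Since $|\Delta|\ge|\phi-i/n|$, test $i$ ends on the wrong side with probability at most $2\cdot2^{-\lambda|n\phi-i|}$.

If all tests with $|n\phi-i|\ge1$ end on the correct side, then $n\phi-1<Y<n\phi+2$. This fails with probability at most $4\sum_{l\ge1}2^{-\lambda l}\le8\cdot2^{-\lambda}$.

**Duration.** The expected number of visits of the walk to $z$ is at most $1/w_{z-1}+1/w_z$ times the effective resistance from $z$ to $\{-b,b\}$ (Levin and Peres, 2017, Ch. 9). If $\Delta\ge0$, then $w_y\le2w_{y'}$ whenever $y\ge y'$. The two factors are then at most $3/w_z$ and $4bw_z$. The case $\Delta<0$ is symmetric. So a test makes at most $24b^2$ moves in expectation.

By (1), an attempt moves the counter with probability at least $1/(2n^2)$ and takes at most $2\log_2n+2$ rounds. Summing over the tests gives $O(\lambda^2n^6)$ rounds. ∎

### B.2 Assembling the digits

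For $j=0,\dots,J$ set
$$n_j=m/2^j,\qquad\lambda_j=5(j+1),\qquad M_j=2^{j+5}.$$
The *search phase* runs the stages $j=0,\dots,J$. Within stage $j$, it does the following for each of the $d$ parameters in turn. We omit the parameter index.

1. Run Lemma 2 with $(n_j,\lambda_j)$ to obtain $Y_j$.
2. If $j=0$, set $Z_0=Y_0$. Otherwise, let $Z_j$ be the integer nearest to $2^jY_j$ that is congruent to $Z_{j-1}$ modulo $M_{j-1}$, breaking ties downward.
3. Keep only $Z_j\bmod M_j$.

Steps 2 and 3 use only $Y_j$ and the stored residue, so they are part of the transition that ends the subroutine. In the last stage $Y_J=1$, and hence $|Z_J-m|\le8m$. The final residue modulo $32m$ therefore determines $Z_J$.

**Lemma 3.** *For each parameter, $\mathbb E|Z_J-m\phi|^4=O(1)$.*

*Proof.* Say that stage $j$ *succeeds* if $|2^jY_j-m\phi|<2^{j+1}$. By Lemma 2 it fails with probability at most $8\cdot2^{-5(j+1)}$. Stage $J$ always succeeds.

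By construction, $|Z_j-2^jY_j|\le2^{j+3}$. So if stage $j$ succeeds, then $|Z_j-m\phi|<10\cdot2^j$, whatever happened earlier. If stage $j+1$ succeeds as well, then
$$|Z_j-2^{j+1}Y_{j+1}|<14\cdot2^j<M_j/2,$$
which forces $Z_{j+1}=Z_j$. Thus $Z_J=Z_j$ whenever all of the stages $j,\dots,J$ succeed. It follows that
$$\mathbb P\big(|Z_J-m\phi|\ge10\cdot2^j\big)\le\sum_{l\ge j}8\cdot2^{-5(l+1)}\le2^{-5j}.$$
This probability is zero for $j\ge J$. Summing over dyadic scales bounds the fourth moment. ∎

### B.3 Risk and number of states

**The estimate.** For each parameter, let $\hat\phi$ be $Z_J/m$ clipped to $[1/m,1-1/m]$, and let $\hat\theta=\sin^2(\pi\hat\phi/2)$. Let $\hat Q$ be the kernel with these parameters.

Put $u=|\hat\phi-\phi|$, so that $mu\le|Z_J-m\phi|+1$. Taylor expansion at $\hat\phi$ gives
$$|\theta-\hat\theta|\le\tfrac\pi2u\sin(\pi\hat\phi)+\tfrac{\pi^2}4u^2.$$
Also $\hat\theta(1-\hat\theta)=\frac14\sin^2(\pi\hat\phi)$ and $\sin(\pi\hat\phi)\ge2/m$. Bounding the binary KL divergence by the $\chi^2$ divergence,
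$$D_{\rm KL}(\theta\,\|\,\hat\theta)\le\frac{(\theta-\hat\theta)^2}{\hat\theta(1-\hat\theta)}\le\Big(\pi u+\frac{\pi^2}{4}mu^2\Big)^2.$$
By Lemma 3, this has expectation $O(m^{-2})$. The chain rule gives $L(\hat Q)\le\sum_aD_{\rm KL}(\theta_a\|\hat\theta_a)$, so $\mathbb EL(\hat Q)=O(m^{-2})$.

**The cycle.** During the search, the controller carries the uniform kernel, for which $L\le\log S$. By Lemma 2, the search takes $O(\sum_j\lambda_j^2n_j^6)=O(m^6)$ rounds in expectation.

The controller then carries $\hat Q$ until it sees $8J$ consecutive heads, and restarts. The duration of this *holding phase* is independent of $\hat Q$, and its mean is finite and at least $2^{8J}=m^8$. Lemma 1 now gives
$$R(A,P)\le\mathbb EL(\hat Q)+\frac{O(m^6)\log S}{m^8}=O(m^{-2}),$$
uniformly over $P\in\mathcal P$.

**The states.** Stage $j$ stores a parameter index, $d$ residues with at most $M_j$ values each, and the state of one subroutine. The holding phase stores $d$ residues and a run length. The total is
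$$\sum_{j=0}^JO\big(M_j^d\lambda_jn_j^2\big)+8JM_J^d=O\Big(m^2\sum_{j=0}^J(j+1)2^{(d-2)j}\Big).$$
The last sum is $O(1)$ for $d=1$, $O(J^2)$ for $d=2$, and $O(Jm^{d-2})$ for $d\ge3$. ∎

## C Proof of Theorem 2

### C.1 A local perturbation inequality

For a chain $(X_t)$ on a finite set $V$ and a subset $U\subseteq V$, let $\tau_U=\min\{t\ge1:X_t\in U\}$. Let $\mathcal R_t$ be the number of distinct states among $X_0,\dots,X_t$.

**Lemma 4.** *Let $\Gamma,\Gamma'$ be irreducible stochastic matrices on $V$ with $e^{-\rho}\Gamma\le\Gamma'\le e^{\rho}\Gamma$ entrywise. For every $u\in U$ and $B\subseteq V$,*
$$\mathbb E^{\Gamma'}_u\sum_{0\le t<\tau_U}\mathbf 1\{X_t\in B\}\ \ge\ \mathbb E^{\Gamma}_u\sum_{0\le t<\tau_U}\mathbf 1\{X_t\in B\}\,e^{-2\rho\mathcal R_t}.$$

*Proof.* We change one row at a time. For $I\subseteq V$, consider the walk from $u$ that uses the rows of $\Gamma'$ on $I$ and the rows of $\Gamma$ elsewhere. Before it starts, each state outside $I$ is independently declared *dead* with probability $1-e^{-2\rho}$. The walk stops at time $\tau_U$ or on first occupying a dead state, including at time zero. It earns a unit reward for each visit to $B$ strictly before it stops.

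Let $F(I)$ be the expected reward. Then $F(V)$ is the left side of the claim and $F(\varnothing)$ is the right side. It suffices to prove $F(I)\le F(I\cup\{v\})$ for $v\notin I$.

If $v\in U\setminus\{u\}$, nothing changes. Otherwise, condition on which of the other states are dead. Let $\alpha$ be the expected reward earned before first occupying $v$, and let $p$ be the probability of reaching $v$. Neither depends on the row or the status of $v$. If $v$ is alive and uses its row of $\Gamma$, the expected reward from $v$ onward is
$$G=\frac{\mathbf 1\{v\in B\}+\sum_w\Gamma(v,w)\,a_w}{\sum_w\Gamma(v,w)\,(1-b_w)}.$$
Here, after a move from $v$ to $w$, $a_w$ is the expected reward before the walk stops or is back at $v$, and $b_w$ is the probability that it is back at $v$ without having stopped. For $v=u$ we have $b_w=0$. These numbers do not depend on row $v$. The denominator is positive, because the hybrid matrix has the same support as $\Gamma$ and so is irreducible.

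Replacing row $v$ by that of $\Gamma'$ multiplies the numerator by at least $e^{-\rho}$ and the denominator by at most $e^{\rho}$. The new value therefore satisfies $G'\ge e^{-2\rho}G$. Adding $v$ to $I$ changes the conditional reward from $\alpha+pe^{-2\rho}G$ to $\alpha+pG'$, which is no smaller. ∎

### C.2 Each answer needs logarithmically many states

Index the points of $\{0,\dots,n-1\}^d$ by $i,j$. Write $N=n^d$ and $D_{ij}=\|i-j\|_\infty$.

**Lemma 5.** *Let $n\ge21$. Let $\Gamma_i$ be irreducible stochastic matrices on $V$ with stationary laws $\pi_i$, such that $\Gamma_i\le e^{D_{ij}/n}\Gamma_j$ entrywise for all $i,j$. Suppose $V$ is partitioned into sets $B_i$ with*
$$\sum_{i,j}D_{ij}^2\,\pi_j(B_i)\le N/4.\tag{2}$$
*Then $|V|\ge N\lfloor\log n\rfloor/48$.*

*Proof.* Put $r=\lfloor\log n\rfloor\ge3$. By (2), $\sum_i\pi_i(B_i)\ge3N/4$. At least $3N/4$ of the sets $B_i$ are thus nonempty, and in particular $|V|\ge r$.

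**Choosing checkpoints.** Include each state in a random set $U$ independently with probability $3/r$. Under $\mathbb P_i$, let $(X_t)_{t\in\mathbb Z}$ be the stationary chain with matrix $\Gamma_i$. Let $E$ be the event that $U$ contains one of the first $r$ distinct states of the backward sequence $X_0,X_{-1},\dots$.

The average of $\sum_i\mathbb P_i(E^c)$ over $U$ is $N(1-3/r)^r<N/20$, and the average of $|U|$ is $3|V|/r$. By Markov's inequality, we can fix a set $U$ with
$$\sum_i\mathbb P_i(E^c)\le N/4,\qquad|U|\le6|V|/r.\tag{3}$$
This set is nonempty. Let $\sigma=\min\{t\ge0:X_{-t}\in U\}$, and for $u\in U$ define
$$w_i(u)=\mathbb P_i\big(X_0\in B_i,\ X_{-\sigma}=u,\ E\big),\qquad W_u=\sum_iw_i(u).$$
By (3) and $\sum_i\pi_i(B_i)\ge3N/4$, we have $N/2\le\sum_uW_u\le N$.

**Changing the source.** Decomposing according to the last visit to $U$ gives
$$\pi_j(B_i)=\sum_{u\in U}\pi_j(u)\,\mathbb E_u^{\Gamma_j}\sum_{t<\tau_U}\mathbf 1\{X_t\in B_i\},$$
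$$w_i(u)=\pi_i(u)\,\mathbb E_u^{\Gamma_i}\sum_{t<\tau_U}\mathbf 1\{X_t\in B_i,\ \mathcal R_t\le r\}.$$
Lemma 4 with $\rho=D_{ij}/n$ therefore yields
$$\pi_j(B_i)\ge e^{-2rD_{ij}/n}\sum_{u\in U}\frac{\pi_j(u)}{\pi_i(u)}\,w_i(u).\tag{4}$$

The function $D\mapsto\log D-(D/n)\log n$ is concave. It is at least $-1/e$ at $D=1$ and equals $0$ at $D=n$. Hence $D^2e^{-2rD/n}\ge e^{-2/e}\ge1/4$ for $1\le D\le n$.

**Counting checkpoints.** Substitute (4) into (2), and apply the AM–GM inequality to the terms $(i,j)$ and $(j,i)$. The stationary probabilities cancel:
$$N\ \ge\ \sum_{u}\sum_{i\ne j}\frac{\pi_j(u)}{\pi_i(u)}w_i(u)\ \ge\ \sum_u\sum_{i\ne j}\sqrt{w_i(u)w_j(u)}\ \ge\ \sum_u\big(W_u^2-W_u\big).$$
The last step uses $0\le w_i(u)\le1$. Thus $\sum_uW_u^2\le2N$. By Cauchy–Schwarz, $(N/2)^2\le2N|U|$, so $|U|\ge N/8$. Together with (3), this gives $|V|\ge rN/48$. ∎

### C.3 From predictors to Lemma 5

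It suffices to prove the bound for the average risk. Let $\varepsilon>0$ be any upper bound on that average.

**A grid of sources.** Identify a kernel with its $d$ entries $P(x\mid c)$, $x<S$. Put $\kappa=1/(2S^2)$. For a shift $\xi\in[0,1)^d$, define
$$P_i=\tfrac1S\mathbf 1+\tfrac\kappa n(i+\xi),\qquad i\in\{0,\dots,n-1\}^d.$$
Every transition probability of $P_i$, including that of token $S$, is at least $1/(2S)$. It differs from the corresponding probability of $P_j$ by at most $D_{ij}/(2Sn)$. Hence $P_i\le e^{D_{ij}/n}P_j$ entrywise.

For uniform $i$ and $\xi$, the kernel $P_i$ is uniform on a fixed cube, on which the Dirichlet density is bounded below. So for each $n$ there is a shift with $\frac1N\sum_iR(A,P_i)\le C\varepsilon$, where $C$ may depend on $\beta$.

**Reading a kernel from a state.** This step follows the look-ahead argument of Bondaschi et al. (2025). Let $\Gamma_i$ be the transition matrix of $(H_t,c_t)$ under $P_i$, restricted to the set $V$ of reachable pairs. The set $V$ does not depend on $i$, and $|V|\le S^kK$. Each entry of $\Gamma_i$ is a fixed nonnegative linear combination of transition probabilities of $P_i$, so $\Gamma_i\le e^{D_{ij}/n}\Gamma_j$. Let $\pi_i$ be the Cesàro limit of the laws of $(H_t,c_t)$, which is stationary for $\Gamma_i$.

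For a state $s$ and a word $c\in\mathcal X^k$, let $Q_s(\cdot\mid c)$ be the expected prediction after the predictor reads $c$ starting from $s$. This kernel does not depend on the source. Start from $\pi_j$ and run $k$ steps. Each word $c$ occurs with conditional probability at least $(2S)^{-k}$. Stationarity, convexity of KL divergence and Pinsker's inequality then give
$$R(A,P_j)\ge2(2S)^{-k}\sum_{(s,c')\in V}\pi_j(s,c')\,\|P_j-Q_s\|_\infty^2.$$

Place $(s,c')$ in $B_i$ if $P_i$ is the grid point nearest to $Q_s$, breaking ties arbitrarily. For such a pair, $\|P_j-Q_s\|_\infty\ge\kappa D_{ij}/(2n)$. Hence, for a constant $C_1$,
$$\sum_{i,j}D_{ij}^2\,\pi_j(B_i)\le C_1Nn^2\varepsilon.$$
Choose $n=\lfloor(8C_1\varepsilon)^{-1/2}\rfloor$, so that the right side is at most $N/8$. If $n\le20$, then $\varepsilon$ is at least a positive constant and the theorem holds. We may therefore assume $n\ge21$.

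**Irreducibility.** Let $\mu$ be the law of $(H_k,c_k)$, which does not depend on $i$. Modify each chain so that at every step it restarts from $\mu$ with probability $\gamma$. The modified matrices are irreducible on $V$ and satisfy the same entrywise inequalities. Their stationary laws are $\gamma\sum_{t\ge0}(1-\gamma)^t\mu\Gamma_i^t$, which tend to $\pi_i$ as $\gamma\to0$. So (2) holds for the modified chains when $\gamma$ is small.

Lemma 5 now gives $n^d\lfloor\log n\rfloor\le48S^kK$. Treating the cases $n^d\le\sqrt K$ and $n^d>\sqrt K$ separately, we obtain $n^d=O(K/\log K)$. Finally,
$$\varepsilon>\frac1{8C_1(n+1)^2}\ge c_*\left(\frac{\log K}K\right)^{2/d}.\qquad∎$$

## D Proof of Theorem 3

Fix a distribution $p$ on $\{1,2\}$ with full support. For a table $n=(n_1,n_2)$ define
$$\Phi(n)=\log\left[\binom{K-1}{n_1}p(1)^{n_1}p(2)^{n_2}\right],$$
so that $K\log\min_xp(x)\le\Phi(n)\le0$.

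Suppose the predictor reads $x$ in state $n$. Let $f$ be the empirical distribution of the $K$ tokens after $x$ is added. Then the prediction was $q(x)=f(x)K/(K+1)$, and the deleted token $y$ has law $f$. The new table $n'$ satisfies
$$\Phi(n')-\Phi(n)=\log\frac{p(x)}{f(x)}+\log\frac{f(y)}{p(y)}.$$
Averaged over $y$, the last term is $D_{\rm KL}(f\|p)\ge0$. Therefore
$$\log\frac{p(x)}{q(x)}\le\log\Big(1+\frac1K\Big)+\mathbb E\big[\Phi(n')\mid n\big]-\Phi(n).$$
Summing over time, the expected regret against $p$ is at most $T\log(1+1/K)+K\log(1/\min_xp(x))$.

Let $p^*$ be the best constant predictor for the sequence, and take $p(x)=(1-1/T)\,p^*(x)+1/(2T)$. Then $\min_xp(x)\ge1/(2T)$. The total loss of $p$ exceeds that of $p^*$ by at most $-T\log(1-1/T)\le2$, which gives the stated bound. ∎
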